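# ADAPTIVE *L*-ESTIMATION FOR LINEAR MODELS WITH EFFICIENT TAIL PROBABILITIES

Claude

*Autonomous unpublished manuscript*

For the linear model with an intercept, $d$ slopes and i.i.d. errors of unknown law, we construct one linear combination of smoothed regression quantiles that is efficient over a whole range of confidence levels. When the Fisher information is finite, its upper $\delta$-quantile of error is at most $1+o(1)$ times that of the efficient normal law, for all small $\delta$ at which the design meets a Lindeberg condition. For Gaussian designs, and for fixed $d$ with bounded standardized third moments, this range is $d+\log(1/\delta)=o(n)$. If some standardized regressor is bounded, no estimator that knows the error law does better in the minimax sense. The Lindeberg condition is necessary when $d=o(\log(1/\delta))$. In the two-sample problem, adaptation to every error law is impossible at $\delta=e^{-cn}$, for each sufficiently small $c>0$.

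*Key words and phrases.* Regression quantiles, adaptive estimation, Bahadur efficiency, moderate deviations.

**1. Introduction.** Stein (1956) asked when ignorance of an error distribution costs nothing in the estimation of a finite-dimensional parameter. Beran (1974), Sacks (1975) and Stone (1975) showed that this is so for a center of symmetry. Bickel (1982) did the same for the slope $\gamma\in\mathbf R^d$ in

$$y_i=\alpha+x_i'\gamma+u_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i$ are fixed and centered and the $u_i$ are i.i.d. with unknown law $F$.

Portnoy and Koenker (1989, Theorem 2.1) achieved adaptation with an $L$-estimator, a weighted combination of the regression quantiles of Koenker and Bassett (1978) computed from slightly perturbed responses. They take $d$ fixed and the Fisher information $I(F)$ finite. They impose four design conditions, which entail $n^{-1}\sum x_ix_i'\to Q>0$ and $\sum\|x_i\|^3=O(n)$. Their estimator, centered and multiplied by $\sqrt n$, converges in law to $\mathbf N(0,Q^{-1}/I(F))$. Related constructions are due to Koul and Susarla (1983), Newey (1988), Zhao and Xiao (2014) and, within convex $M$-estimation, Feng, Kao, Xu and Samworth (2024). These are limit laws. They do not control error probabilities $\delta$ that tend to zero at a prescribed rate.

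Efficiency at small $\delta$ goes back to Bahadur (1960). See Kallenberg (1983) for moderate deviations and Shen (2001) for likelihood methods in general parameter spaces under regularity conditions. The closest adaptive result is that of Gupta, Lee and Price (2023). For a center of symmetry on the line they attain the sharp constant, in terms of a smoothed Fisher information, with an estimator that takes $\delta$ as an input. Dependence on $\delta$ cannot always be removed, as Devroye, Lerasle, Lugosi and Oliveira (2016) showed for the mean. Kao, Xu and Zhang (2024), Compton and Schramm (2026) and Wang and Gao (2026) adapt to irregular error laws under symmetry or shape restrictions, but their results concern rates and not constants.

Here we construct a single $L$-estimator $T$, depending on neither $F$ nor $\delta$. It has the Portnoy–Koenker limit law and satisfies the corresponding normal tail bound in finite samples. To our knowledge it is the first estimator shown to reach Bahadur's bound for every $F$ of finite information. The constants do not depend on the dimension.

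Assume that $D=\sum x_ix_i'$ is nonsingular, and put

$$z_i=D^{-1/2}x_i,\qquad h=\max_i\|z_i\|,\qquad \Delta=D^{1/2}(T-\gamma).$$

Thus $\sum z_i=0$ and $\sum z_iz_i'=\mathrm{Id}$. The design enters through its Lindeberg function

$$\Lambda(R)=\sup_{\|e\|=1}\sum_{i=1}^n(z_i'e)^2\min\{1,R|z_i'e|\}. \tag{1.2}$$

CONDITION X$(R,c)$. $R\ge\sqrt d$ and $\Lambda(R)\le c$.

CONDITION F$(L)$. $L\ge1$ and $F([-L,L])\ge3/4$.

Every distribution satisfies Condition F$(L)$ for large $L$. As for the design, $\Lambda(R)\le Rh$ and $\Lambda(R)\le R\sum\|z_i\|^3$. Under the conditions of Portnoy and Koenker, therefore, $\Lambda(R)=O(R/\sqrt n)$.

For growing $d$, note that at most $s=R^2/\varepsilon^2$ indices have $R|z_i'e|>\varepsilon$. So $\Lambda(R)$ is at most $\varepsilon$ plus the largest squared operator norm of a matrix formed from at most $s$ of the $z_i$. For i.i.d. Gaussian regressors with $d\le R^2=o(n)$, the usual singular value bounds and a union bound make the latter $O_p((d+s\log(en/s))/n)$. Hence $\Lambda(R)\to0$ in probability.

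Let $\chi_m$ be the length of a standard normal vector in $\mathbf R^m$. Our main result implies that for every $F$ and every $0<J<I(F)\le\infty$ there is a $c>0$ such that

$$P\{\sqrt J\,\|\Pi\Delta\|>R\}\le P\{\chi_m>R\}. \tag{1.3}$$

This holds for all $n$, $d$, designs and radii satisfying Condition X$(R,c)$, and all orthogonal projections $\Pi$ of rank $m\ge1$.

Section 2 defines $T$ and proves (1.3), given two properties of the weights. Section 3 constructs the weights. Section 4 shows that the constant, the design condition and the range of $\delta$ cannot be improved, under the restrictions named in the abstract. The Appendix gives the required Bahadur representation. Inequality (1.3) does not cover radii below $\sqrt d$, and no optimal rate is claimed when $I(F)=\infty$. The numerical constants are very large, and we make no claim about moderate samples.

We use the variational description of information [Huber and Ronchetti (2009), Theorem 4.2]. The supremum of $2Eg'(u)-Eg(u)^2$ over smooth compactly supported $g$ is finite exactly when $F$ has an absolutely continuous density $f$ with $\psi=-f'/f\in L^2(F)$. It then equals $I(F)=E\psi^2$; otherwise we set $I(F)=\infty$. Define the information at resolution $L$ by

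$$I_L(F)=\sup\{2Eg'(u)-\operatorname{Var}g(u):\ g'\text{ is }L\text{-Lipschitz and vanishes off }[-2L,2L]\}. \tag{1.4}$$

Since $Eg'=\operatorname{Cov}(\psi,g)$ when $I(F)<\infty$, we have $I_L(F)\uparrow I(F)$ for every $F$. In Sections 2 and 3 and the Appendix, $C$ denotes absolute constants.

**2. The adaptive estimator.** Let $(\tilde\alpha,\tilde\gamma)$ minimize $\sum\{1+(y_i-a-x_i'c)^2\}^{1/2}$ over $(a,c)$. For an integer $N\ge1$ and $q$ in the grid $\mathcal Q_N=\{l/N^2:l\in\mathbf Z,\ |l|\le N^3\}$, let

$$\hat\gamma_N(q)=\arg\min_c\sum_{i=1}^n\{N^{-2}+(y_i-\tilde\alpha-q-x_i'c)^2\}^{1/2}. \tag{2.1}$$

These objectives are strictly convex and coercive.

Put $\varphi(r)=r/\sqrt{1+r^2}$, and let $W$ have density $\varphi'/2$. Then $E|r+W|=\sqrt{1+r^2}$. The check function is $\rho_\tau(r)=|r|/2+(\tau-\frac12)r$, and $\sum x_i=0$. It follows that $(\tilde\alpha+q,\hat\gamma_N(q))$ minimizes

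$$\sum_i E_W\,\rho_\tau(y_i+W/N-a-x_i'c)$$

for the one $\tau\in(0,1)$ that solves the intercept equation. Thus (2.1) is the slope of a smoothed regression quantile in the sense of Fernandes, Guerre and Horta (2021), indexed by its height. The perturbation used by Stone and by Portnoy and Koenker has been averaged out.

At resolution $N$ we form the $L$-estimator

$$T_N=\sum_{q\in\mathcal Q_N}\hat\omega_{Nq}\hat\gamma_N(q),\qquad \Delta_N=D^{1/2}(T_N-\gamma).$$

The weights, given in (3.1), sum to one and depend only on residuals.

A large $N$ is needed for efficiency, but our control of $T_N$ reaches less far into the tails as $N$ grows. We therefore pass through increasing resolutions and allow each a much smaller correction than the last. The device resembles the method of Lepskii (1990) and the limited translation rules of Efron and Morris (1971). For $k\ge0$ let

$$N_k=2^{2^k},\qquad r_k=\max\{r:\Lambda(r)\le N_k^{-100}\}.$$

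Let $k^*$ be the largest $k$ with $r_k\ge N_k^{25}$, or $0$ if there is none. Starting from $T^{[0]}=T_{N_0}$, define

$$T^{[k]}=T^{[k-1]}+\min\left\{1,\frac{r_k}{\|D^{1/2}(T_{N_k}-T^{[k-1]})\|}\right\}(T_{N_k}-T^{[k-1]}),\qquad T=T^{[k^*]}. \tag{2.2}$$

So $T$ is a linear combination of the slopes (2.1), with scalar weights that sum to one. It is regression equivariant, and the law of $\Delta$ does not depend on $(\alpha,\gamma)$.

THEOREM 2.1. (a) *There is an absolute constant $A$, and for each $\eta\in(0,1)$ a constant $c(\eta)>0$, such that Conditions* F$(L)$ *and* X$(R,c(\eta)L^{-A})$ *imply* (1.3) *with $J=(1-\eta)I_L(F)$, for every $\Pi$.*

(b) *If $F$ and $d$ are fixed and $h\to0$, then $\Delta\to_D\mathbf N_d(0,\mathrm{Id}/I(F))$. The limit is the point mass at zero if $I(F)=\infty$.*

COROLLARY 2.1. (i) *For every $F$ and $0<J<I(F)$ there is a $c>0$ such that Condition* X$(R,c)$ *implies* (1.3).

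(ii) *For each $0<J<1$, one such $c$ serves for all $F$ with variance at most one.*

(iii) *Let $d$ be fixed, $D/n\to Q>0$ and $\sum\|x_i\|^3=O(n)$. For every $F$ and every vector $a\ne0$,*

$$\limsup_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1{n\varepsilon^2}\log P\{|a'(T-\gamma)|>\varepsilon\}\le-\frac{I(F)}{2a'Q^{-1}a}.$$

The right side in (iii) is Bahadur's bound for a regular model with known $F$.

For the proofs, we move a constant from the errors to the intercept so that $E\varphi(u)=0$. Under Condition F$(L)$ this constant has modulus at most $L+1\le2L$, because $\varphi(1)>1/3$. The recentered errors thus satisfy $P\{|u|\le3L\}\ge3/4$. This convention also applies in Section 3 and the Appendix, while $I_L(F)$ keeps its original value.

We call $(K,R)$ *admissible* if $K$ exceeds a sufficiently large absolute constant and

$$P\{|u|\le K\}\ge\tfrac12,\qquad R\ge\sqrt d,\qquad\Lambda(R)\le K^{-50}.$$

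Theorem 3.1 provides smooth bounded functions $\ell_N$, depending only on $F$ and $N$, with the following two properties. Write $U_N=\sum z_i\ell_N(u_i)$.

(P1) If $(K,R)$ is admissible, then $|\ell_N|\le K^9$ for $N\le K$. Outside an event of probability at most $e^{-KR^2}$,

$$\|\Delta_N\|\le K^{11}R\quad\text{and}\quad\|\Delta_N-U_N\|\le R/K\qquad\text{for all }N\le K.$$

(P2) $E\ell_N'(u)=1$. Under Condition F$(L)$, for $N\ge4L$,

$$1/\operatorname{Var}\ell_N(u)\ge(1-CL^7/N)\,I_L(F).$$

Four lemmas precede the proof of the theorem.

LEMMA 2.1. *The function $\Lambda$ is continuous and rises from $0$ to $1$. For $a\ge1$,*

$$\Lambda(aR)\le a\Lambda(R),\qquad h^3\le\Lambda(1),\qquad\min(1,R/\sqrt n)\le3\Lambda(R).$$

*The Lindeberg function $\bar\Lambda$ of the vectors $\bar z_i=(n^{-1/2},z_i')'$ satisfies $\bar\Lambda\le32\Lambda$.*

PROOF. The first assertions and the first inequality are immediate. For the second, take $e=z_i/\|z_i\|$ and use $\|z_i\|\le1$. For the third, the indices with $(z_i'e)^2\ge1/(2n)$ carry at least half of $\sum(z_i'e)^2=1$.

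Finally, $G(s)=s^2\min(1,R|s|)$ satisfies $G(s+s')\le8G(s)+8G(s')$. Hence $\bar\Lambda(R)\le8\min(1,R/\sqrt n)+8\Lambda(R)$. □

LEMMA 2.2. *Let $R\ge\sqrt d$ and $\Lambda(R)\le2^{-125}$. Let $k$ be the largest index at most $k^*$ with $r_k\ge N_k^{24}R$, and put $K=N_{k+1}=N_k^2$. Then*

$$K^{-125}<\Lambda(R)\le K^{-50}. \tag{2.3}$$

*If $(K,R)$ is admissible, then with probability at least $1-e^{-KR^2}$ the vector $\Delta$ lies within $2R/K$ of the segment joining $U_{N_k}$ and $U_{N_{k+1}}$. If also $R\le N_k$, then $\|\Delta-U_{N_k}\|\le R/K$ on the same event.*

PROOF. Suppose $\Lambda(R)\le N_j^{-125}$. Lemma 2.1 gives $\Lambda(N_j^{25}R)\le N_j^{-100}$, so $r_j\ge N_j^{25}R$. Since $R\ge1$, this gives $j\le k^*$ and $j\le k$. Thus $k$ exists and the first inequality in (2.3) holds. The second follows from $R\le r_k$.

By continuity, $\Lambda(r_j)=N_j^{-100}$. Lemma 2.1 then gives

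$$r_{j+1}\le N_j^{-100}r_j. \tag{2.4}$$

Work on the event in (P1). For $j\le k$ we have $r_j\ge K^{12}R$, which exceeds the distance between any two of $\Delta_{N_0},\dots,\Delta_{N_k}$. By induction no step up to $k$ is shortened, and $T^{[k]}=T_{N_k}$.

If $k=k^*$, both conclusions follow. This case includes $R\le N_k$, since then $r_{k^*}\ge N_{k^*}^{25}\ge N_{k^*}^{24}R$.

If $k<k^*$, then $T^{[k+1]}$ lies on the segment joining $T_{N_k}$ and $T_{N_{k+1}}$. Also $r_{k+1}<K^{24}R$ by the choice of $k$. By (2.4), all later steps together have standardized length at most $\sum_{j\ge k+2}r_j\le2K^{-76}R\le R/K$. Now apply (P1) at both ends of the segment. □

LEMMA 2.3. *If $|g|\le B$ with $B\ge1$, and $U=\sum z_ig(u_i)$, then*

$$\log Ee^{s'U}\le\|s\|^2\{\tfrac12\operatorname{Var}g(u)+2B^3\Lambda(\|s\|)\}.$$

PROOF. Let $\kappa$ be the cumulant generating function of $g(u)-Eg(u)$. Then $|\kappa'''|\le8B^3$ and $\kappa''\le B^2$. Hence

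$$\kappa(r)\le\tfrac12r^2\operatorname{Var}g+2B^3r^2\min(1,|r|).$$

Sum this at $r=z_i's$, using $\sum z_i=0$. □

The next lemma uses the method of mixtures [Robbins (1970)]. Put

$$G_w(r)=(1+w)^{-m/2}\exp\frac{wr^2}{2(1+w)},\qquad\Gamma_m(r)=\frac12\Big\{r^2-m-m\log\frac{r^2}m\Big\}.$$

LEMMA 2.4. (i) *Let $V$ be an $\mathbf R^m$-valued function on a measure space with measure $\mu$, and let $r\ge\sqrt m$. Suppose $\int e^{s'V}d\mu\le Be^{\|s\|^2/2}$ for $\|s\|\le3r$. Then for all $w\ge0$,*

$$\int G_w(\|V\|\wedge r)\,d\mu\le2B,\qquad\mu\{\|V\|\ge r\}\le2Be^{-\Gamma_m(r)}.$$

(ii) *For $R\ge\sqrt m$ and $a>1$,*

$$C^{-1}R^{-2}e^{-\Gamma_m(R)}\le P\{\chi_m>R\}\le2e^{-\Gamma_m(R)},$$

$$\Gamma_m(aR)-\Gamma_m(R)\ge\tfrac12(a^2-1-2\log a)R^2.$$

PROOF. Let $g(v)$ be the integral of $e^{s'v-\|s\|^2/2}$ over $\|s\|\le3r$ against $\mathbf N(0,w\,\mathrm{Id})$. It is radial and convex, hence nondecreasing in $\|v\|$, and $\int g(V)d\mu\le B$.

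The unrestricted integral equals $G_w(\|v\|)$. After normalization it is the integral of a normal law with mean $wv/(1+w)$ and covariance $w\,\mathrm{Id}/(1+w)$. For $\|v\|\le r$, Markov's inequality shows that this law gives mass at least $3/4$ to $\|s\|\le3r$. Hence $2g(v)\ge G_w(\|v\|\wedge r)$ for all $v$. This proves the first bound, and the choice $1+w=r^2/m$ gives the second.

The upper bound in (ii) is a special case of (i). By Stirling's formula, the density of $\chi_m$ at $r$ is at least $e^{-\Gamma_m(r)}/(Cr)$. On $[R,R+1/R]$ we have $\Gamma_m\le\Gamma_m(R)+2$, which gives the lower bound. The last inequality follows from $m\le R^2$. □

PROOF OF THEOREM 2.1. (a) Take $A=1750$ and suppose that no $c(\eta)$ works. Then (1.3) fails along a sequence of problems, in which $n,d,F,L,R,\Pi$ and the design may all vary, with $L^{1750}\Lambda(R)\to0$.

Take $k$ and $K$ from Lemma 2.2. By (2.3), $N_k/L^7\to\infty$, and $(K,R)$ is eventually admissible. The functions in (1.4) have $|g'|\le2L^2$, so $J\le4L^2\le K$. For $N=N_k$ and $N=N_{k+1}$, (P1) and (P2) give

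$$J\operatorname{Var}\ell_N\le1-\eta+o(1),\qquad\sqrt J\,|\ell_N|\le K^{10}. \tag{2.5}$$

Along a subsequence, either $R\to\infty$ or $R\to R_0<\infty$.

Suppose $R\to\infty$. Fix $a>1$ with $a^4(1-\eta)<1$, and regard $V=a^2\sqrt J\,\Pi U_N$ as a vector in the range of $\Pi$. We have $K^{30}\Lambda(3a^3R)\to0$. Lemma 2.3 and (2.5) therefore give, eventually, $Ee^{s'V}\le e^{\|s\|^2/2}$ for $\|s\|\le3aR$. By Lemma 2.4,

$$P\{\sqrt J\,\|\Pi U_N\|\ge R/a\}\le2e^{-\Gamma_m(aR)}=o(P\{\chi_m>R\}).$$

Also $e^{-KR^2}=o(P\{\chi_m>R\})$, since $\Gamma_m(R)\le R^2/2$. Outside these exceptional events, Lemma 2.2 and convexity of the norm give

$$\sqrt J\,\|\Pi\Delta\|\le R/a+2R/\sqrt K<R.$$

So (1.3) eventually holds, a contradiction.

Suppose $R\to R_0$. Since $d\le R^2$, we may take $d$ and $m$ constant, $\Pi$ convergent and $J\operatorname{Var}\ell_{N_k}\to v\le1-\eta$. Eventually $R\le N_k$, so $\sqrt J(\Delta-U_{N_k})\to0$ in probability. The centered summands of $\sqrt J\,U_{N_k}$ have norm at most $2hK^{10}\le2K^{10-50/3}\to0$. By Lindeberg's theorem, $\sqrt J\Delta\to_D\mathbf N(0,v\,\mathrm{Id})$. The left side of (1.3) thus tends to $P\{\sqrt v\chi_m>R_0\}<P\{\chi_m>R_0\}$, again a contradiction.

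(b) Take $R=\sqrt d$. Then $\Lambda(R)\le Rh\to0$, and Lemma 2.2 gives $\Delta=U_{N_k}+o_p(1)$ with $k\to\infty$. Applying (P2) for each large fixed $L$ gives $\limsup\operatorname{Var}\ell_{N_k}\le1/I(F)$. This settles the case $I(F)=\infty$.

Otherwise $\operatorname{Cov}(\psi,\ell_N)=E\ell_N'=1$, so

$$\operatorname{Var}\{\ell_{N_k}-\psi/I(F)\}=\operatorname{Var}\ell_{N_k}-1/I(F)\to0.$$

Hence $\Delta=I(F)^{-1}\sum z_i\psi(u_i)+o_p(1)$, and Lindeberg's theorem applies. □

PROOF OF COROLLARY 2.1. For (i), choose $\eta$ and $L$ so that Condition F$(L)$ holds and $(1-\eta)I_L(F)\ge J$.

For (ii), we may assume $Eu=0$, so that Condition F$(L)$ holds for $L\ge2$. Let $g_0'$ equal one on $[-L,L]$ and fall linearly to zero at $\pm2L$. Then $\operatorname{Var}g_0\le1$ and $Eg_0'\ge1-L^{-2}$. Thus $I_L(F)\ge1-2L^{-2}$ for all the laws in question.

For (iii), let $\Pi$ project on $D^{-1/2}a$ and take $R=\varepsilon\{J/(a'D^{-1}a)\}^{1/2}$. Then $\Lambda(R)=O(\varepsilon)$ uniformly in large $n$, so (i) bounds the probability by $2e^{-R^2/2}$ for small $\varepsilon$. Take the limits and let $J\uparrow I(F)$. □

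**3. Weights at a fixed resolution.** The weights maximize an empirical, penalized version of the criterion in (1.4). This is the score estimation principle of Cox (1985), in the moment form used by Newey (1988). Write

$$\varphi_{Nq}(y)=\varphi(N(y-q)),\qquad b_q=E\varphi_{Nq}'(u),\qquad V_{qq'}=\operatorname{Cov}\{\varphi_{Nq}(u),\varphi_{Nq'}(u)\}$$

for $q,q'\in\mathcal Q_N$. Let $\hat b$ and $\hat V$ be the same quantities under the empirical law of the residuals $y_i-\tilde\alpha-x_i'\tilde\gamma$. Define

$$\hat w=(\hat V+\mathrm{Id})^{-1}\hat b,\qquad\hat\omega_{Nq}=\frac{\hat w_q\hat b_q}{\hat w'\hat b}. \tag{3.1}$$

The denominator is positive because $\hat b\ne0$. Define $w$ and $\omega_{Nq}$ in the same way from $b$ and $V$, and put

$$J_N=w'b,\qquad\ell_N=\frac1{J_N}\sum_qw_q\varphi_{Nq}=\sum_q\frac{\omega_{Nq}}{b_q}\varphi_{Nq}.$$

If $N\le K$ and $P\{|u|\le K\}\ge\frac12$, direct calculation gives

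$$|\varphi_{Nq}|\le1,\quad0<\varphi_{Nq}'\le K,\quad|\varphi_{Nq}''|\le K^2,\quad b_q\ge K^{-5}/23,\quad\#\mathcal Q_N\le3K^3. \tag{3.2}$$

LEMMA 3.1. *Under Condition* F$(L)$, *$J_N\ge(1-CL^7/N)I_L(F)$ for $N\ge4L$.*

PROOF. We have $J_N=\sup_v\{2b'v-v'Vv-\|v\|^2\}$. Take $g$ from (1.4), translated along with the errors. Then $g'$ is supported in $[-4L,4L]$, its supremum and total variation are at most $4L^2$, and $g$ has oscillation at most $8L^3$.

Set $v_q=g'(q)/(2N^2)$ and $g_N=\sum v_q\varphi_{Nq}$. This is a Riemann sum of mesh $N^{-2}$ for

$$\frac12\int g'(q)\varphi(N(y-q))\,dq=Eg(y+W/N)+\text{constant},$$

and $g_N'$ is a Riemann sum for $Eg'(y+W/N)$. The error of a Riemann sum is at most the mesh times the total variation of the integrand. Since $E|W|=1$, there is a constant $c_0$ with

$$\sup|g_N-g-c_0|+\sup|g_N'-g'|\le CL^2/N.$$

Also $\|v\|^2\le CL^5/N^2$. Consequently $J_N\ge I_L(F)-CL^5/N$.

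Finally, inserting $2g_0/(9L^2)$ in (1.4), with $g_0$ from the proof of Corollary 2.1, shows that $I_L(F)\ge1/(9L^2)$. □

LEMMA 3.2. *Let $(K,R)$ be admissible. Then $\sum_q|\omega_{Nq}|\le4K^3$ for $N\le K$. Outside an event of probability at most $e^{-KR^2}$, the conclusions of Theorem* A.1 *hold and*

$$\sum_q|\hat\omega_{Nq}-\omega_{Nq}|\le CK^{-30}\qquad\textit{for all }N\le K.$$

PROOF. By (3.2), the eigenvalues of $V+\mathrm{Id}$ lie in $[1,4K^3]$. Hence

$$J_N\ge\|b\|^2/(4K^3),\qquad\sum_q|w_qb_q|\le\|b\|^2, \tag{3.3}$$

which proves the first claim.

Consider the functions $\varphi_{Nq}$, $\varphi_{Nq}\varphi_{Nq'}$ and $\varphi_{Nq}'$ with $N\le K$. There are at most $CK^7$ of them. By Hoeffding's inequality, their averages over $u_1,\dots,u_n$ are all within $K^2R/\sqrt n$ of their means, except with probability at most $\frac12e^{-KR^2}$.

These functions are $K^2$-Lipschitz. On the event of Theorem A.1, the mean absolute difference between residuals and errors is at most $\|\tilde\theta\|/\sqrt n\le K^7R/\sqrt n$. Lemma 2.1 gives $R/\sqrt n\le3K^{-50}$. Thus all entries of $\hat b-b$ and $\hat V-V$ are at most $CK^{-41}$ in modulus. By (3.2),

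$$\|\hat b-b\|\le CK^{-36}\|b\|,\qquad\|\hat V-V\|\le CK^{-38}.$$

The inverses of $V+\mathrm{Id}$ and $\hat V+\mathrm{Id}$ have norm at most one. So $\|\hat w-w\|\le CK^{-36}\|b\|$, and

$$\sum_q|\hat w_q\hat b_q-w_qb_q|\le CK^{-36}\|b\|^2.$$

The same bound holds for $|\hat w'\hat b-J_N|$. Combining these bounds with (3.3) completes the proof. □

THEOREM 3.1. *The weights* (3.1) *and the functions $\ell_N$ have properties* (P1) *and* (P2).

PROOF. We have $E\ell_N'=w'b/J_N=1$ and $\operatorname{Var}\ell_N=w'Vw/J_N^2\le1/J_N$. So (P2) follows from Lemma 3.1.

By (3.2) and Lemma 3.2, $|\ell_N|\le92K^8\le K^9$. On the event of Lemma 3.2, Theorem A.1 gives $\|\Delta_N\|\le(4K^3+1)K^7R\le K^{11}R$ and

$$\|\Delta_N-U_N\|\le CK^{-30}\cdot K^7R+4K^3\cdot CK^{-7}R\le R/K.\qquad\square$$

**4. The limits of adaptation.** We first show that the inequality in (1.3) is reversed for every estimator once $J$ exceeds $I(F)$.

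THEOREM 4.1. *Let $I(F)<J<\infty$. There is a $c>0$ with the following property. Suppose that Condition* X$(R,c)$ *holds and that $R\max_i|z_i'e|\le c$ for some unit vector $e$ in the range of $\Pi$. Then every estimator $S$, even one that uses $F$, $\alpha$ and $R$, satisfies*

$$\sup_\gamma P\{\sqrt J\,\|\Pi D^{1/2}(S-\gamma)\|>R\}\ge P\{\chi_m>R\}.$$

For $\Pi=\mathrm{Id}$ and $R=o(\sqrt n)$, the additional hypothesis eventually holds if one regressor is bounded after standardization. We need a version of the tilting argument of Chernoff (1952).

LEMMA 4.1. *For a sequence of pairs of densities put $H(b)=\log\int p^bq^{1-b}$, and let $R\to\infty$. Suppose that $H(\frac12)$ is finite and that, for some $C_0>0$ and each fixed $\varepsilon\in(0,\frac12)$,*

$$H(\tfrac12\pm\varepsilon)-H(\tfrac12)\le(C_0\varepsilon^2+o(1))R^2.$$

*Then $\int\min(p,q)\ge\exp\{H(\frac12)-o(R^2)\}$.*

PROOF. Let $\lambda=\log(p/q)$. Under the density proportional to $\sqrt{pq}$, Markov's inequality for $e^{\pm\varepsilon\lambda}$ shows that $|\lambda|\le2C_0\varepsilon R^2$ with probability tending to one. Now use $\min(p,q)=\sqrt{pq}\,e^{-|\lambda|/2}$ and let $\varepsilon\downarrow0$. □

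PROOF OF THEOREM 4.1. Restricting $t=D^{1/2}\gamma$ to the range of $\Pi$ does not increase $\Lambda$, so we may take $\Pi=\mathrm{Id}$ and $m=d$. Take $\alpha=0$, and rescale so that $I(F)=1$. Put $a=J^{-1/2}<1$ and $p_t(y)=\prod f(y_i-z_i't)$. We must show that every estimator $\tilde t$ has

$$\sup_tP_t\{\|\tilde t-t\|>aR\}\ge P\{\chi_d>R\}. \tag{4.1}$$

Suppose that this fails along a sequence with $\Lambda(R)\to0$ and $R\max|z_i'e|\to0$. Then $h\to0$ by Lemma 2.1. Fix $a<a_1<a_2<1$. Along a subsequence, one of four cases occurs, and each gives a contradiction.

*Case 1: $d$ is constant and $R\to R_0<\infty$.* Since $h\to0$ and $I(F)=1$, the model is locally asymptotically normal with identity information. The local asymptotic minimax theorem [Hájek (1972)] bounds the limiting maximum risk, for any bowl-shaped loss, below by the standard normal risk. So the left side of (4.1) has lower limit at least $P\{\chi_d>a_1R_0\}>P\{\chi_d>R_0\}$.

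*Case 2: $R^2/d\to\infty$.* For fixed $b\in(0,1)$, as $s\to0$,

$$\int f(y-s)^bf(y+s)^{1-b}dy=1-2b(1-b)s^2+o(s^2).$$

Indeed, $bv^2+(1-b)w^2-v^{2b}w^{2-2b}$ lies between zero and a multiple of $(v-w)^2$ for $v,w\ge0$, and is asymptotic to $2b(1-b)(v-w)^2$ as $v/w\to1$. Moreover $\{\sqrt{f(\cdot-s)}-\sqrt{f(\cdot+s)}\}/s\to\psi\sqrt f$ in $L^2$.

For the pair $t=\pm a_1Re$ we thus have $H(b)=-2b(1-b)a_1^2R^2+o(R^2)$. No estimate is within $aR$ of both points. By Lemma 4.1, the left side of (4.1) is at least $\exp\{-a_1^2R^2/2-o(R^2)\}$. By Lemma 2.4, the right side is $\exp\{-R^2/2+o(R^2)\}$.

*Case 3: $d\to\infty$ and $R^2/d\to1$.* We localize the van Trees argument [see Gill and Levit (1995)]. Give $t$ the prior $\mathbf N(0,d\,\mathrm{Id})$. The gradient in $t$ of the log joint density is $Z=\sum z_i\psi(u_i)-t/d$.

For bounded $g$, the variable $\|\sum z_ig(u_i)\|^2$ has mean $d\operatorname{Var}g$ and variance $O(d)$. Also $E\|\sum z_i(\psi-g)(u_i)\|^2=d\operatorname{Var}(\psi-g)$. Approximating $\psi$ by such $g$ gives $\|Z\|/\sqrt d\to1$ in $L^1$.

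Let $\zeta$ be a smooth function with values in $[0,1]$, equal to one on $[0,a_1]$ and to zero beyond $a_2$. Put $Y=\zeta(\|\tilde t-t\|/\sqrt d)$. Integration by parts in $t$ yields

$$d\,EY+O(1)=E[Z'(\tilde t-t)Y]\le a_2d\,\{EY+o(1)\}.$$

Hence $EY\to0$, and the left side of (4.1) tends to one. The right side is at most $P\{\chi_d>\sqrt d\}\to\frac12$.

*Case 4: $d\to\infty$ and $R^2/d\to\kappa\in(1,\infty)$.* Let $g$ be a smooth compactly supported function plus a constant, with $Eg(u)=0$. Let $f_{s,r}$ be the density proportional to $f(y-s)e^{(r-s)g(y)}$. As $(s,r)\to0$, the logarithm of the normalizing integral is

$$(r-s)sE(\psi g)+\tfrac12(r-s)^2\operatorname{Var}g+o(r^2+s^2),$$

and, in $L^2$,

$$\sqrt{f_{s,r}}=\sqrt f\,\{1+s\psi/2+(r-s)g/2\}+o(|r|+|s|).$$

Let $g\to\psi$ in $L^2(F)$ sufficiently slowly along the sequence. Then, uniformly for $|r|,|s|\le2h^{1/4}$, the first expression is $(r^2-s^2)/2+o(r^2+s^2)$. Likewise the squared Hellinger distance between $f_{s,r}$ and $f_{0,r}$ is $o(r^2+s^2)$. With $U=\sum z_ig(y_i)$, Lemma 2.3 lets us also arrange that

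$$\log E_0e^{s'U}\le\|s\|^2/2+o(d)\qquad\text{uniformly for }\|s\|=O(\sqrt d). \tag{4.2}$$

Choose $v>0$ with $a^2\kappa<1+v<\kappa$. Then choose $M$ large and $\varepsilon>0$ small so that

$$M'=\frac{M(1+v)}{M+1+v}>a^2\kappa,\qquad(1+\varepsilon)v-\log(1+v)<\kappa-1-\log\kappa. \tag{4.3}$$

Write $\phi_v$ for the density of $\mathbf N_d(0,v\,\mathrm{Id})$. Let $\nu$ be the measure $\phi_M(t)\phi_v(w)\,dt\,dw$ restricted to the set where

$$\max_i|z_i't|\le h^{1/4},\quad\max_i|z_i'w|\le h^{1/4},\quad\|t\|^2\le2Md,\quad\|w\|^2\le2vd.$$

By Šidák's (1967) inequality, the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. By fourth moments, the $i$th slab fails with probability $O(h\|z_i\|^2)$, and $\sum\|z_i\|^2=d$. The norm constraints fail with probability exponentially small in $d$. So $\nu$ has mass $e^{-o(d)}$.

Put $\theta=t+w$ and $p_{t,\theta}(y)=\prod f_{z_i't,\,z_i'\theta}(y_i)$. Uniformly on the support of $\nu$,

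$$p_{t,\theta}=p_t\,e^{w'(U-t)-\|w\|^2/2+o(d)},\qquad p_{0,\theta}=p_0\,e^{\theta'U-\|\theta\|^2/2+o(d)}. \tag{4.4}$$

These two densities have Hellinger affinity $e^{-o(d)}$. Since $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$, the measure

$$\mu(dt,dw,dy)=\nu(dt,dw)\min\{p_{t,\theta}(y),p_{0,\theta}(y)\}\,dy$$

has mass $e^{-o(d)}$. We discard two sets whose $\mu$-mass is exponentially small in $d$.

First, (4.2) and the second formula in (4.4) give

$$\int e^{s'(U-t)}d\mu\le e^{(1+v)\|s\|^2/2+o(d)}\qquad\text{for }\|s\|=O(\sqrt d).$$

By Lemma 2.4, we may discard $\{\|U-t\|^2>(1+\varepsilon)(1+v)d\}$. On what remains, $\|U\|\le B\sqrt d$ for a constant $B\ge1$.

Second, integrate $w$ out of the second formula in (4.4). The $(t,y)$-density of $\mu$ is at most

$$e^{o(d)}p_0(y)\,\frac{\phi_M(t)\phi_{1+v}(U-t)}{\phi_1(U)}=e^{o(d)}p_0(y)\,G_{M+v}(\|U\|)\,\phi_{M'}\Big(t-\frac{MU}{M+1+v}\Big).$$

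A ball of given radius has the largest normal measure when centered at the mean. Lemma 2.4(i) and (4.2) therefore give

$$\mu\{\|\tilde t-t\|\le aR,\ \|U\|\le B\sqrt d\}\le e^{o(d)}P\{\sqrt{M'}\chi_d\le aR\}.$$

This is exponentially small by (4.3).

Thus the set where $\|\tilde t-t\|>aR$ and $\|U-t\|^2\le(1+\varepsilon)(1+v)d$ has $\mu$-mass $e^{-o(d)}$. By the first formula in (4.4), the $(t,y)$-density of $\mu$ is also at most $e^{o(d)}\phi_M(t)p_t(y)G_v(\|U-t\|)$. Therefore

$$\int P_t\{\|\tilde t-t\|>aR\}\phi_M(t)\,dt\ge\exp\Big[-\frac d2\{(1+\varepsilon)v-\log(1+v)\}-o(d)\Big].$$

By (4.3) this eventually exceeds $2e^{-\Gamma_d(R)}\ge P\{\chi_d>R\}$. □

The next result shows that the Lindeberg condition is necessary for each individual design sequence with $d=o(R^2)$.

THEOREM 4.2. *Let $f(y)=e^{-|y|}/2$, so that $I(F)=1$. Suppose that $d=o(R^2)$ and $\Lambda(R)\ge\lambda>0$ along a sequence of designs. Then there is a $J\in(0,1)$ such that, for any estimators $S$,*

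$$\sup_\gamma P\{\sqrt J\,\|D^{1/2}(S-\gamma)\|>R\}\big/P\{\chi_d>R\}\to\infty.$$

PROOF. Choose $a>1$ with $a^2(1-\lambda/3)<1$, and take $J\in(a^{-2},1)$. Let $e$ attain the supremum in (1.2). Compare the two points $D^{1/2}\gamma=\pm aRe$, and put $s_i=aR|z_i'e|$. The affinity of the $i$th observation is $(1+s_i)e^{-s_i}$. For $s\ge0$,

$$\frac{s^2}2-s+\log(1+s)=\int_0^s\frac{r^2\,dr}{1+r}\ge\frac{s^2\min(1,s)}6.$$

Hence $H(\frac12)\ge-a^2(1-\lambda/3)R^2/2$.

By symmetry $H(b)=H(1-b)$. The $i$th log likelihood ratio is bounded by $2s_i$, so $H''\le4a^2R^2$. Thus Lemma 4.1 applies. No estimate is within $R/\sqrt J$ of both points, and $P\{\chi_d>R\}=\exp\{-R^2/2+o(R^2)\}$. The result follows. □

When $\log(1/\delta)$ is proportional to $n$, one might still hope to match the best estimator that knows $F$, whatever its accuracy may be. This fails by an arbitrarily large factor.

THEOREM 4.3. *Let $n$ be even, and let $x_i=\pm1$ equally often. For every sufficiently small $c>0$ and every $\omega\in(0,1/50]$, there are laws $F_0,F_1$ with finite Fisher information such that the following hold for large $n$.*

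(i) *For each $j$, some estimator that uses $F_j$ has error at most $\omega$ with probability at least $1-e^{-cn}$ under $F_j$, for all $(\alpha,\gamma)$.*

(ii) *Every estimator has error at least $1/4$ with probability greater than $e^{-cn}$, for some $j$ and some $(\alpha,\gamma)$.*

PROOF. Define $\sigma$ by $c=1/(24\sigma^2)$. Let $\pi_\mu$ be the law on $\mathbf Z$ with masses proportional to $\exp\{-(l-\mu)^2/(2\sigma^2)\}$. By Poisson summation, the normalizing sum is $\sqrt{2\pi}\,\sigma\{1+O(e^{-\sigma^2})\}$ uniformly in $\mu$.

Let $F_j$ be the law of $Z+\omega B$. Here $Z\sim\pi_{j/2}$, and $B$ is independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. These laws have finite information, and

$$\log Ee^{s(Z-j/2)}=\sigma^2s^2/2+O(e^{-\sigma^2})\qquad\text{uniformly in }s.$$

To prove (i), estimate each group location $\alpha\pm\gamma$ separately. Take one observation $y$ from the group, and choose the point of $y+\mathbf Z$ nearest to the group mean minus $j/2$. The error is at most $\omega$ if the group average of the $Z$'s differs from $j/2$ by less than $\frac12-2\omega$. By the exponential Markov inequality, this fails in at least one group with probability at most

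$$4\exp[-n\{0.46^2/(4\sigma^2)-O(e^{-\sigma^2})\}].$$

This is below $e^{-cn}$ for large $\sigma$ and then large $n$. Half the difference of the two estimates has the required accuracy.

To prove (ii), compare $(F_0,\alpha=\gamma=\frac12)$ with $(F_1,\alpha=\gamma=0)$. The nearest integers to the observations are sufficient. They have laws $\pi_1$ and $\pi_0$ in the two groups under the first hypothesis, and $\pi_{1/2}$ in both under the second. Thus, uniformly in $b\in[0,1]$,

$$H(b)/n=-b(1-b)/(8\sigma^2)+O(e^{-\sigma^2}).$$

The data form $n/2$ i.i.d. pairs. By Chernoff's (1952) theorem, the smallest sum of the two testing errors is

$$\exp\{\min_bH(b)+o(n)\}=\exp[-n\{1/(32\sigma^2)+O(e^{-\sigma^2})+o(1)\}].$$

This exceeds $2e^{-cn}$ for large $\sigma$ and then large $n$. The two slopes differ by $\frac12$, so (ii) follows. □

## APPENDIX

**A Bahadur representation for smoothed regression quantiles with exponential bounds.** Recall that $E\varphi(u)=0$ and $\bar z_i=(n^{-1/2},z_i')'$, so that $\sum\bar z_i\bar z_i'=\mathrm{Id}$. Put

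$$\tilde\theta=\big(\sqrt n(\tilde\alpha-\alpha),\,D^{1/2}(\tilde\gamma-\gamma)\big),\qquad\hat t_{Nq}=D^{1/2}(\hat\gamma_N(q)-\gamma),$$

$$M_{Nq}(\theta)=\sum_i\bar z_i\{\varphi_{Nq}(u_i-\bar z_i'\theta)-E\varphi_{Nq}(u)\}.$$

Only the elementary bounds (3.2) are used from Section 3.

LEMMA A.1. *Let $(K,R)$ be admissible. Outside an event of probability at most $\frac12e^{-KR^2}$, for all $N\le K$ and $q\in\mathcal Q_N$,*

$$\|M_{Nq}(0)\|\le2KR,\qquad\sup_{\|\theta\|\le2K^7R}\|M_{Nq}(\theta)-M_{Nq}(0)+b_q\theta\|\le CK^{-12}R.$$

PROOF. Fix $(N,q)$ and write $g=\varphi_{Nq}$ and $M=M_{Nq}$. For a unit vector $e\in\mathbf R^{d+1}$, Hoeffding's inequality gives $P\{e'M(0)>KR\}\le e^{-K^2R^2/2}$. The sphere has a $\frac12$-net of size at most $5^{d+1}\le e^{4R^2}$. So the first bound fails with probability at most $e^{4R^2-K^2R^2/2}$.

Next let $B=\sum\bar z_i\bar z_i'\{g'(u_i)-b_q\}$. The indices with $R|\bar z_i'e|\ge1$ contribute at most $K\bar\Lambda(R)$ to $|e'Be|$. Over the other indices, $\sum(\bar z_i'e)^4\le\bar\Lambda(R)/R^2$. By Hoeffding's inequality, their contribution exceeds $K^2\bar\Lambda(R)^{1/2}$ with probability at most $2e^{-2K^2R^2}$. A $\frac14$-net of size at most $9^{d+1}\le e^{5R^2}$ and Lemma 2.1 give

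$$\|B\|\le CK^{-23} \tag{A.1}$$

except with probability $2e^{5R^2-2K^2R^2}$.

By (3.2), $|g(u-s)-g(u)+sg'(u)|\le K^2|s|\min(1,|s|)$. The matrix with rows $\bar z_i'$ has operator norm one. Hence, for $\|\theta\|\le2K^7R$,

$$\|M(\theta)-M(0)+b_q\theta+B\theta\|\le K^2\|\theta\|\,\bar\Lambda(\|\theta\|)^{1/2}\le CK^9R\,(K^7K^{-50})^{1/2}.$$

With (A.1), this gives the second bound. A union bound over the at most $3K^4$ pairs $(N,q)$ finishes the proof, since $R\ge1$ and $K$ is large. □

THEOREM A.1. *On the event of Lemma* A.1, *$\|\tilde\theta\|\le K^7R$, and for all $N\le K$ and $q\in\mathcal Q_N$,*

$$\|\hat t_{Nq}\|\le K^7R,\qquad\Big\|\hat t_{Nq}-\frac1{b_q}\sum_iz_i\varphi_{Nq}(u_i)\Big\|\le CK^{-7}R.$$

PROOF. The convex objective defining $\tilde\theta$ has gradient $-M_{1,0}(\theta)$. On the sphere $\|\theta\|=K^7R$, Lemma A.1 and (3.2) give

$$\theta'M_{1,0}(\theta)/\|\theta\|\le3KR-K^2R/23<0.$$

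So the minimizer lies inside this sphere.

Let $\tilde\theta_0$ be the first coordinate of $\tilde\theta$. As a function of $t=D^{1/2}(c-\gamma)$, the objective in (2.1) has gradient equal to minus the last $d$ coordinates of $M_{Nq}(\tilde\theta_0,t)$. For $\|t\|\le K^7R$, these coordinates are within $CK^{-12}R$ of

$$\sum_iz_i\varphi_{Nq}(u_i)-b_qt.$$

The same sphere argument gives $\|\hat t_{Nq}\|\le K^7R$. The gradient vanishes at $\hat t_{Nq}$, and division by $b_q\ge K^{-5}/23$ yields the representation. □

## REFERENCES

BAHADUR, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

BERAN, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

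COMPTON, S. and SCHRAMM, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

COX, D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

EFRON, B. and MORRIS, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* **66** 807–815.

FENG, O. Y., KAO, Y.-C., XU, M. and SAMWORTH, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

FERNANDES, M., GUERRE, E. and HORTA, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39** 338–357.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

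GUPTA, S., LEE, J. C. H. and PRICE, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conference on Learning Theory*.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

HUBER, P. J. and RONCHETTI, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley, Hoboken.

KALLENBERG, W. C. M. (1983). On moderate deviation theory in estimation. *Ann. Statist.* **11** 498–504.

KAO, Y.-C., XU, M. and ZHANG, C.-H. (2024). Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. *Proc. 37th Conference on Learning Theory*.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

KOUL, H. L. and SUSARLA, V. (1983). Adaptive estimation in linear regression. *Statist. Decisions* **1** 379–400.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

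NEWEY, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

PORTNOY, S. and KOENKER, R. (1989). Adaptive $L$-estimation for linear models. *Ann. Statist.* **17** 362–381.

ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

SACKS, J. (1975). An asymptotically efficient sequence of estimators of a location parameter. *Ann. Statist.* **3** 285–298.

SHEN, X. (2001). On Bahadur efficiency and maximum likelihood estimation in general parameter spaces. *Statist. Sinica* **11** 479–498.

ŠIDÁK, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.

STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–196.

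STONE, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

ZHAO, Z. and XIAO, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* **30** 1272–1314.
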